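\documentclass[3p,times,authoryear]{elsarticle}
\biboptions{authoryear,round}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Smooth Value Functions in Predefined-Time Inverse-Optimal Design:\\
A Single-Input Obstruction and Two-Input Polynomial Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predefined-time inverse-optimal design prescribes a value function $V$ that
satisfies $\dot V\le -cV^{\gamma}$, $0<\gamma<1$, near the origin. A critic with
polynomial or Gaussian features can represent $V$ exactly only if $V$ is
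$C^\infty$. This paper determines when that is possible for locally Lipschitz
control-affine plants with $n\ge2$ states. If the input matrix has rank one at the
origin, no positive-definite $C^\infty$ function satisfies the inequality under any
bounded feedback. For a controllable single-input linear plant, a $C^\ell$ function
satisfies it under some continuous feedback vanishing at the origin if and only if
$\gamma>1-1/(\ell n)$. A second input removes the obstruction. Every controllable
linear plant with at least two independent inputs has, for every deadline, a
polynomial value function that obeys a two-power decay law globally under
continuous feedback, with exponents close to one. The construction persists locally
under second-order perturbations of the drift and Lipschitz perturbations of the
input matrix. With $m<n$ independent inputs and bounded feedback, the Hessian of a
smooth $V$ at the origin has rank at most $m-2$, and the construction attains this
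rank. An explicit local example of degree eight is given for a three-state plant.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Learning-based optimal control usually represents the value function by finitely
many smooth features, such as monomials, Gaussians or sigmoids. Convergence within a
deadline is usually certified by an inequality $\dot V\le-\Phi(V)$ in which $\Phi$
behaves like a sublinear power near zero \citep{BB2000,Polyakov2012}.
Inverse-optimal design \citep{FK1996,HC2008} uses one function for both purposes: it
starts from a Lyapunov function and builds a running cost for which that function is
the optimal value.

\citet{Vu2026} combines this approach with integral reinforcement learning. The
state and the critic error are shown there to reach a residual set by an assigned
time. The stronger conclusion of exact convergence requires, among other conditions,
that the critic represent the prescribed value function exactly. For a value
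function comparable to $\|x\|^d$, Corollary~1 of that paper allows every low-order
decay exponent between $1-1/d$ and $1$, and its simulation uses a quadratic value
function on a fully actuated plant. The related work of \citet{VuDoan2026} instead
excludes a ball around the origin from the analysis.

For underactuated plants, the standard finite-time Lyapunov functions involve
fractional powers or implicit equations. They include controllability functions
\citep{Korobov1979,PEP2015}, homogeneous and bi-limit homogeneous functions
\citep{Rosier1992,BB2005,APA2008}, generalized forms \citep{SM2019}, and the
homogeneous value functions of \citet{Weng2026}. Raising a homogeneous function that
is smooth off the origin to a high power gives any finite order of
differentiability, at the price of a decay exponent closer to one. By comparison,
smooth exponentially stable systems have polynomial Lyapunov functions on bounded
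regions \citep{Peet2009}. Nonexistence results such as that of \citet{AKP2011}
concern one given vector field.

It remains to decide whether an underactuated plant can have a smooth value function
with the prescribed decay when the function, the feedback and the cost are all free.
We know of no earlier result in either direction. The answer turns out to depend on
the number $m$ of independent inputs, and for linearly controllable plants on nothing
else. Three results are established.

\begin{enumerate}
\item If $m=1$ and $n\ge2$, no $C^\infty$ function obeys the decay law near the
origin under bounded feedback, for any locally Lipschitz plant
(Theorem~\ref{thm:single}). For controllable single-input linear plants, and
continuous feedback vanishing at the origin, the exact range of exponents available
to $C^\ell$ functions is $1-1/(\ell n)<\gamma<1$ (Theorem~\ref{thm:range}).

\item If $2\le m<n$ and the plant is linear and controllable, a polynomial obeys the
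two-power law on all of $\R^n$ under continuous feedback, for every deadline and for
exponents sufficiently close to one. A local version holds for nonlinear plants with
controllable linearization and quadratic remainder (Theorem~\ref{thm:two}).

\item Under bounded feedback, the growth hypothesis of \citet[Lemma~3]{Vu2026} forces
$m=n$ (Proposition~\ref{prop:isotropic}). If $m<n$, a smooth value function obeying
the decay law has a Hessian of rank at most $m-2$ at the origin
(Theorem~\ref{thm:rank}). The polynomials of Theorem~\ref{thm:two} attain this bound.
\end{enumerate}

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote
positive constants that do not depend on the state and may change from line to line.
A dot denotes the derivative along the closed-loop vector field under discussion.
Smooth means $C^\infty$. A function is positive definite if it vanishes at the origin
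and is positive elsewhere on its domain. The pair $(A_0,b_0)$ denotes a chain of
integrators whose last state is driven by the input.

\section{Problem Formulation and Inverse-Optimal Design}

\subsection{Problem Formulation}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n. \label{eq:plant}
\end{equation}

\begin{assumption}\label{ass:plant}
The maps $f$ and $g$ are Lipschitz near the origin, and $f(0)=0$.
\end{assumption}

The drift may be the true one or an identified model with frozen weights. We call
$m:=\rank g(0)$ the number of inputs, and we call the plant underactuated if $m<n$.
For positive parameters with $pr<1<qr$, the decay law of \citet{Vu2026} is
\begin{equation}
\dot V\le-\Phi(V),\qquad
\Phi(v):=\frac{\gamma_{p,q,r}}{T_s}(\alpha v^p+\beta v^q)^r,\qquad
\gamma_{p,q,r}:=\int_0^\infty\frac{dv}{(\alpha v^p+\beta v^q)^r}.
\label{eq:law}
\end{equation}
Since $\int_0^\infty dv/\Phi(v)=T_s$, a solution along which a positive-definite $V$
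obeys \eqref{eq:law} reaches the origin by time $T_s$.

\begin{definition}[Decay certificate]
A certificate with exponent $\gamma\in(0,1)$ consists of a positive-definite $C^1$
function $V$ and a bounded feedback $u_c$, both defined near the origin, such that
\begin{equation}
\nabla V^\top(f+gu_c)\le-cV^\gamma \label{eq:cert}
\end{equation}
there. It is of class $C^\ell$, smooth, or polynomial if $V$ is. It is admissible if
$u_c$ is continuous and $u_c(0)=0$.
\end{definition}

Under bounded feedback, \eqref{eq:law} implies \eqref{eq:cert} with $\gamma=pr$.
Conversely, multiplying $V$ by a large constant makes $c$ in \eqref{eq:cert} as large
as desired, and then \eqref{eq:law} with $pr=\gamma$ holds on a small neighborhood of
the origin.

\subsection{Reconstruction of the Running Cost}

The running cost has the form $L_1(x)u+L_2(x)+u^\top Ru$ with $R\succ0$. The
Hamiltonian is minimized by $-\frac12R^{-1}(L_1^\top+g^\top\nabla V)$, which is
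locally bounded whenever $L_1$ is continuous and $V$ is $C^1$. Thus every
inverse-optimal design for \eqref{eq:law} with continuous cost coefficients yields a
certificate. The converse is standard \citep{HC2008,Vu2026}.

\begin{lemma}[Cost reconstruction]\label{lem:cost}
Let $(V,u_c)$ be an admissible certificate, and set
$L_1^\top:=-2Ru_c-g^\top\nabla V$ and $L_2:=u_c^\top Ru_c-\nabla V^\top f$. These
coefficients are continuous and vanish at the origin. If $u_c$ steers $x_0$ to the
origin within the domain of $V$, then it is optimal among all inputs that do so, and
its cost is $V(x_0)$.
\end{lemma}

\begin{proof}
The first claim follows from $\nabla V(0)=0$. The running cost equals
$(u-u_c)^\top R(u-u_c)-\nabla V^\top(f+gu)$. Its integral along a trajectory that
tends to the origin is $V(x_0)+\int_0^\infty(u-u_c)^\top R(u-u_c)\,dt$.
\end{proof}

\section{Obstructions for Underactuated Plants}

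\subsection{A Gradient Inequality}

Let $m<n$. Choose orthonormal coordinates $x=(y,z)\in\R^{n-m}\times\R^m$ in which the
range of $g(0)$ is $\{y=0\}$. Under Assumption~\ref{ass:plant}, a bounded feedback
gives $\|\dot z\|\le C$ and $\|\dot y\|\le C\|x\|$. Hence every certificate satisfies
\begin{equation}
V^\gamma\le C\bigl(\|\nabla_zV\|+\|x\|\,\|\nabla_yV\|\bigr) \label{eq:grad}
\end{equation}
near the origin. In the next three lemmas, $0\le m<n$ and $V$ is any
positive-definite $C^1$ function that satisfies \eqref{eq:grad}. The first is a
standard error bound.

\begin{lemma}[Finite order of vanishing]\label{lem:growth}
Near the origin, $V(x)\ge c\|x\|^{1/(1-\gamma)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, there is $c_0>0$ with $\|\nabla V^{1-\gamma}\|\ge2c_0$ on a
punctured ball. For small $x_0\ne0$, minimize $V(x)^{1-\gamma}+c_0\|x-x_0\|$ over
$\|x\|\le2\|x_0\|$. The boundary values exceed the value $c_0\|x_0\|$ at the origin.
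At an interior minimizer other than the origin we would have
$\|\nabla V^{1-\gamma}\|\le c_0$. The minimizer is therefore the origin, and
comparison with the value at $x_0$ gives $V(x_0)^{1-\gamma}\ge c_0\|x_0\|$.
\end{proof}

The second lemma reflects the following fact. To remove an error of size $h$ in $y$
within a time that tends to zero with $h$, the state $z$ must become much larger than
$h$. So $V$ cannot confine $z$ to the scale of $y$.

\begin{lemma}[No confinement of the actuated states]\label{lem:wall}
There do not exist $d,\Lambda,Z>0$, a point $y_0$ and $0<\delta<\|y_0\|$ such that,
for all small $h>0$,
\begin{equation}
V(hy_0,0)<\Lambda h^d,\qquad\text{and}\qquad
V(hy,hz)\ge\Lambda h^d\ \text{ whenever }\|y-y_0\|\le\delta,\ \|z\|=Z.
\label{eq:wall}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that they exist. On the cylinder $\|y-hy_0\|\le h\delta$, $\|z\|\le hZ$,
which does not contain the origin, minimize
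\[
V(y,z)^{1-\gamma}+(\Lambda h^d)^{1-\gamma}\frac{\|y-hy_0\|^2}{h^2\delta^2}.
\]
This function is less than $(\Lambda h^d)^{1-\gamma}$ at $(hy_0,0)$ and at least that
large on the boundary. It therefore has an interior minimizer, at which
$\nabla_zV=0$ and $\|x\|\,\|\nabla_yV^{1-\gamma}\|\le Ch^{d(1-\gamma)}$. Dividing
\eqref{eq:grad} by $V^\gamma$ at that point gives $1\le Ch^{d(1-\gamma)}$, which is
false for small $h$.
\end{proof}

\begin{lemma}[The leading form involves the actuated states]\label{lem:form}
Suppose that $V\in C^{d+1}$ and that the first nonzero homogeneous term $H$ of its
Taylor expansion has degree $d$. Then $H$ depends on $z$. In particular, $m\ge1$.
\end{lemma}

\begin{proof}
Otherwise $\nabla_zV=O(\|x\|^d)$. Also $\nabla_yV=O(\|x\|^{d-1})$, so the right side
of \eqref{eq:grad} is $O(\|x\|^d)$. The form $H$ is nonnegative and nonzero. Along a
ray on which $H>0$, the left side is at least $c\|x\|^{d\gamma}$. This contradicts
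$\gamma<1$.
\end{proof}

\begin{proposition}[Isotropic growth forces full actuation]\label{prop:isotropic}
Under Assumption~\ref{ass:plant}, if a certificate satisfies
$c_1\|x\|^d\le V(x)\le c_2\|x\|^d$ near the origin for some $c_1,c_2,d>0$, then $m=n$.
\end{proposition}

\begin{proof}
If $m<n$, then \eqref{eq:wall} holds with $\|y_0\|=1$, $\delta=1/2$, $\Lambda=2c_2$
and $c_1Z^d=\Lambda$.
\end{proof}

\subsection{Single-Input Plants}

Lemmas~\ref{lem:wall} and~\ref{lem:form} conflict when $z$ is a scalar, because a
nonconstant nonnegative polynomial in one variable tends to infinity in both
directions.

\begin{theorem}[Single-input obstruction]\label{thm:single}
Let $m\le1$ and $m<n$, and let $\ell\ge1$ be an integer. If a positive-definite
function $V\in C^\ell$ satisfies \eqref{eq:grad}, then $V(x)=O(\|x\|^\ell)$ and
$\ell(1-\gamma)\le1$. In particular, a plant with $n\ge2$ states and one input that
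satisfies Assumption~\ref{ass:plant} has no smooth certificate, with any exponent.
\end{theorem}

\begin{proof}
Suppose that $V$ has a first nonzero Taylor term $H$ of degree $d\le\ell-1$. By
Lemma~\ref{lem:form}, $m=1$ and $H$ depends on $z$. Since $n-m\ge1$, there is
$y_0\ne0$ for which the nonnegative polynomial $H(y_0,\cdot)$ is nonconstant. Put
$\Lambda:=H(y_0,0)+1$. Choose $Z$ with $H(y_0,\pm Z)>\Lambda+1$, and then
$\delta\in(0,\|y_0\|)$ with $H(y,\pm Z)\ge\Lambda+1$ for $\|y-y_0\|\le\delta$. As
$h\to0$, $h^{-d}V(hx)\to H(x)$ uniformly on compact sets. Hence \eqref{eq:wall}
holds, contrary to Lemma~\ref{lem:wall}.

All derivatives of order less than $\ell$ therefore vanish at the origin, and
$V=O(\|x\|^\ell)$. Lemma~\ref{lem:growth} gives $\ell\le1/(1-\gamma)$. For a smooth
$V$ this would hold for every $\ell$, which is impossible.
\end{proof}

\begin{corollary}[No exact smooth critic]
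Consider a single-input plant with $n\ge2$ that satisfies Assumption~\ref{ass:plant},
and a running cost with continuous $L_1$. If the value function is $C^1$ and positive
definite and obeys \eqref{eq:law} under the Hamiltonian-minimizing policy, then on no
neighborhood of the origin is it a finite linear combination of smooth features.
\end{corollary}

\begin{remark}[Scope of the obstruction]
Theorem~\ref{thm:single} concerns the power law \eqref{eq:cert}. It does not exclude
smooth Lyapunov functions with other decay rates. Boundedness of the feedback is also
needed. For the double integrator $\dot x_1=x_2$, $\dot x_2=u$, take
$V=x_1^2+x_1^3x_2+x_2^6$ near the origin. Where $\partial_2V=0$ we have
$x_2=-(x_1^3/6)^{1/5}$ and $\dot V\le-cV^{4/5}$, and elsewhere a large enough input
gives any decay. By the theorem, these inputs must be unbounded near the origin.
\end{remark}

For linear plants the trade-off between smoothness and exponent can be found exactly.
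The existence half uses the following known construction.

\begin{lemma}[Controllability function \citep{Korobov1979,PEP2015}]\label{lem:korobov}
Let $a>1$. For the chain of $n$ integrators there are a continuous feedback that
vanishes at the origin and a continuous positive-definite function $\tau$ such that
$\dot\tau\le-c$ off the origin. The function $\tau$ is smooth off the origin and
homogeneous of degree one when $x_i$ has weight $a+n-i$.
\end{lemma}

\begin{proof}
See \ref{app:korobov}.
\end{proof}

\begin{theorem}[Sharp exponent range]\label{thm:range}
Let $\ell\ge1$ be an integer and $\gamma\in(0,1)$. A controllable single-input linear
plant with $n\ge2$ states has an admissible $C^\ell$ certificate with exponent
$\gamma$ if and only if
\begin{equation}
\gamma>1-\frac1{\ell n}. \label{eq:range}
\end{equation}
\end{theorem}

\begin{proof}
A linear change of coordinates and a linear feedback reduce the plant to a chain of
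integrators with input $v$.

Suppose that a certificate exists, and take a closed-loop solution from
$(h,0,\dots,0)$ with $h>0$ small. By \eqref{eq:cert} and Theorem~\ref{thm:single}, it
reaches the origin at a time
$T\le CV(h,0,\dots,0)^{1-\gamma}\le Ch^{\ell(1-\gamma)}$. Since $V$ decreases, the
solution stays in a neighborhood that shrinks to the origin as $h\to0$. Thus
$\sup|v|=o(1)$ along it. Taylor's formula for $x_1$ about time $T$ gives
\[
h\le\frac{T^n}{n!}\sup|v|=o\bigl(h^{\ell n(1-\gamma)}\bigr),
\]
which forces $\ell n(1-\gamma)<1$.

Conversely, assume \eqref{eq:range} and put $D:=1/(1-\gamma)>\ell n$. Choose $a>1$
with $\ell(a+n-1)<D$, and let $V:=\tau^D$ with $\tau$ from Lemma~\ref{lem:korobov}.
Then $\dot V\le-cV^\gamma$. Each derivative of $V$ of order at most $\ell$ is
weighted homogeneous of positive degree, so it tends to zero at the origin. Hence
$V\in C^\ell$.
\end{proof}

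\subsection{Any Number of Inputs}

\begin{theorem}[Hessian rank bound]\label{thm:rank}
Under Assumption~\ref{ass:plant} with $m<n$, every smooth certificate satisfies
$\rank\nabla^2V(0)\le m-2$.
\end{theorem}

\begin{proof}
The Hessian is positive semidefinite. Rotate $z$ so that
$z=(z',z'')\in\R^j\times\R^{m-j}$, the $z'z'$ block of the Hessian is positive
definite, and the $z''z''$ block is zero. By semidefiniteness, all its rows and
columns indexed by $z''$ vanish.

The implicit function theorem gives a smooth $\varphi$ with $\varphi(0)=0$ and
$\nabla_{z'}V(y,\varphi(y,z''),z'')=0$. Put
$\bar V(y,z''):=V(y,\varphi(y,z''),z'')$. This function is smooth and positive
definite. Its partial derivatives equal those of $V$ on the graph of $\varphi$, where
$\|x\|\le C\|(y,z'')\|$. Hence $\bar V$ satisfies \eqref{eq:grad} with $z''$ in place
of $z$, and Theorem~\ref{thm:single} gives $m-j\ge2$.

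The Hessian of $\bar V$ at the origin is the Schur complement of the $z'z'$ block. It
has rank $\rank\nabla^2V(0)-j$, and its quadratic form does not depend on $z''$. By
Lemma~\ref{lem:form} it is zero. Thus $\rank\nabla^2V(0)=j\le m-2$.
\end{proof}

\section{Polynomial Predefined-Time Design with Two Inputs}

Throughout this section, $(A,B)$ is controllable and $2\le m=\rank B<n$. Redundant
inputs are set to zero. Until Theorem~\ref{thm:two}, the plant is $\dot x=Ax+Bu$.

One input stabilizes the plant by means of a Lyapunov function that contains an odd
root of a polynomial. A second input makes another state store that root, at an
amplitude too small to disturb the stabilization. Replacing a root by an auxiliary
variable is familiar from sum-of-squares analysis \citep{PP2005}, where the defining
relation holds identically. Here continuous feedback must enforce the relation, and
the decay law must also hold where the relation fails.

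\subsection{Reduction to One Chain}

\begin{lemma}[Normal form]\label{lem:normal}
Put $k:=n-m+1$. There are linear coordinates
$(\xi,\sigma,\eta)\in\R^k\times\R\times\R^{m-2}$ in which the range of $B$ is
$\{\xi_1=\dots=\xi_{k-1}=0\}$ and
\begin{equation}
\dot\xi_i=\xi_{i+1}+e_i,\qquad 1\le i<k, \label{eq:normal}
\end{equation}
where each $e_i$ is a linear function of $(\sigma,\eta)$. In particular, the input
can assign $(\dot\xi_k,\dot\sigma,\dot\eta)$ arbitrarily.
\end{lemma}

\begin{proof}
In the coordinates $(y,z)$ we have $\dot y=A_1y+A_2z$, and $(A_1,A_2)$ is
controllable by the Hautus test. Choose $b$ with $A_2b\ne0$. The lemma of
\citet{Heymann1968} states that $(A_1+A_2F,A_2b)$ is then controllable for some $F$.
After adding to $F$ a matrix of the form $bh^\top$ and changing the basis for $y$,
this pair is a chain of integrators with states $\xi_1,\dots,\xi_{k-1}$. Let
$(\xi_k,\sigma,\eta)$ be the coordinates of $z-Fy$ in a basis whose first vector is
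$b$.
\end{proof}

\subsection{An Algebraic Lyapunov Function and Its Polynomial Lift}

We perturb a linear design in the manner of \citet{BB2005}, with different weights at
the origin and at infinity as in \citet{APA2008}. For the chain of length $k$, fix a
row $K$ that makes $A_c:=A_0+b_0K$ Hurwitz, and let $P\succ0$ solve
$A_c^\top P+PA_c=-I$. Let $a>4k$ be an odd integer. The numbers
$a_i^\pm:=a\pm2(k-i)$, $1\le i\le k$, are odd and exceed $a/2$. Let $M$ be three
times their least common multiple, so that $M$ is odd and $M\ge3a$. Define
\[
N(\xi):=\sum_{i=1}^k\Bigl(\xi_i^{2M/a_i^+}+\xi_i^{2M/a_i^-}\Bigr),\qquad
\theta:=N^{1/M}.
\]
The exponents in $N$ are even integers between $2$ and $4M/a$, so $N$ is a
positive-definite polynomial. For $\xi\ne0$, put
\[
\omega:=\theta+\theta^{-1},\qquad
t_i:=\theta^{a/2}\min\{\theta,\theta^{-1}\}^{k-i},\qquad
\bar\xi_i:=\theta^{-a/2}\omega^{k-i}\xi_i,\qquad
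\bar e_i:=\theta^{-a/2}\omega^{k-i-1}e_i,
\]
with $e_k:=0$. Here $\omega$ is the convergence rate and $t_i$ is the natural size of
$\xi_i$. The first input and the Lyapunov function are
\begin{equation}
\dot\xi_k=\theta^{a/2}\omega K\bar\xi,\qquad
U:=\theta^{2k-1}\sum_{i,j=1}^kP_{ij}\,\omega^{2k-i-j}\xi_i\xi_j
=\theta^{a+2k-1}\bar\xi^\top P\bar\xi. \label{eq:first}
\end{equation}

\begin{lemma}[Algebraic Lyapunov function]\label{lem:U}
The integer $a$ and a number $\epsilon_0>0$ can be chosen so that the following hold
for $\xi\ne0$. First, $|\xi_i|\le t_i$ and $c\le\|\bar\xi\|\le C$. Second, at every
point where $\|\bar e\|\le\epsilon_0$,
\begin{equation}
|\dot\xi_i|\le C\omega t_i,\qquad |\dot\theta|\le\omega\theta,\qquad
\dot U\le-c\,\omega U. \label{eq:Udot}
\end{equation}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $a$. Each term of $N$ is at most
$\theta^M$, so $|\xi_i|\le\min_\pm\theta^{a_i^\pm/2}=t_i$. Some term is at least
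$N/(2k)$, so $|\xi_i|\ge(2k)^{-1/2}t_i$ for some $i$. Since
$1\le\omega\min\{\theta,\theta^{-1}\}\le2$,
\begin{equation}
1\le\theta^{-a/2}\omega^{k-i}t_i\le2^k. \label{eq:ti}
\end{equation}
This proves the bounds on $\bar\xi$.

Equations \eqref{eq:normal} and \eqref{eq:first} give
$\dot\xi_i=\theta^{a/2}\omega^{i+1-k}(A_c\bar\xi+\bar e)_i$. Hence
$|\dot\xi_i|\le C\omega t_i$ when $\|\bar e\|\le1$. If $\nu$ is either exponent of
$\xi_i$ in $N$, then $t_i^\nu\le N$. Therefore $|\partial_iN|\le(8M/a)N/t_i$, and
\[
\frac{|\dot\omega|}{\omega}\le\frac{|\dot\theta|}{\theta}
=\frac{|\dot N|}{MN}\le\frac{C\omega}{a}.
\]
Differentiating the first expression for $U$ in \eqref{eq:first} now gives
\[
\dot U\le\theta^{a+2k-1}\omega\bigl(-\|\bar\xi\|^2+C\|\bar e\|+C/a\bigr).
\]
Take $a$ large and $\epsilon_0\le1$ small.
\end{proof}

From now on $a$ is fixed, and constants may depend on it. Let $s$ be a scalar
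variable, intended to store $N\theta=\theta^{M+1}$. Put
\[
\chi:=\frac{s}{N\theta}\quad(\xi\ne0),\qquad
\rho_1:=\max\bigl\{\theta,|s|^{1/(M+1)}\bigr\},\qquad
w:=M^2(a+2k-1).
\]

\begin{lemma}[Polynomial lift]\label{lem:W}
There are a polynomial $W(\xi,s)$ with $|W|\le C\rho_1^w$ and a number $\delta>0$ such
that, for $\xi\ne0$,
\begin{equation}
\|\bar e\|\le\epsilon_0,\quad|\chi-1|\le\delta,\quad|\dot\chi|\le\delta\omega
\qquad\Longrightarrow\qquad
W\ge c\,\theta^w,\quad\dot W\le-c\,\omega W. \label{eq:Wdot}
\end{equation}
\end{lemma}

\begin{proof}
Since $2k-i-j\le2k-2$, the function $U/\theta$ is a polynomial in $(\xi,\theta)$.
Expand its power $M^2$ and reduce by $\theta^M=N$. Because $\theta^{M^2}=N^M$, this
gives polynomials $Q_j(\xi)$ with
\[
U^{M^2}=\sum_{j=0}^{M-1}W_j,\qquad W_j:=Q_jN^M\theta^j.
\]
Define the polynomial $W:=\sum_{j=0}^{M-1}Q_jN^{M-j}s^j$. It vanishes at $\xi=0$, and
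elsewhere $W=\sum_jW_j\chi^j$.

Expanding the powers of $\omega$ writes $U$ as a linear combination of monomials
$\xi_i\xi_j\theta^l$ with $\theta^l\le\theta^{2k-1}\omega^{2k-i-j}$. By
Lemma~\ref{lem:U} and \eqref{eq:ti}, each monomial is bounded in modulus by
$C\theta^{a+2k-1}$. When $\|\bar e\|\le\epsilon_0$, its derivative is bounded by
$C\omega\theta^{a+2k-1}$. Each $W_j$ is a linear combination of products of $M^2$ such
monomials. Hence $|W_j|\le C\theta^w$ always, and $|\dot W_j|\le C\omega\theta^w$ when
$\|\bar e\|\le\epsilon_0$.

Since $j(M+1)\le w$, we obtain
$|W_j\chi^j|\le C\theta^{w-j(M+1)}|s|^j\le C\rho_1^w$. Under the hypotheses of
\eqref{eq:Wdot} with $\delta\le1$, the difference $W-U^{M^2}=\sum_jW_j(\chi^j-1)$ is
bounded by $C\delta\theta^w$, and its derivative by $C\delta\omega\theta^w$. By
Lemma~\ref{lem:U}, $U^{M^2}$ lies between $c\theta^w$ and $C\theta^w$ and has
derivative at most $-c\omega\theta^w$. A small $\delta$ gives the claim.
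\end{proof}

\subsection{Enforcing the Algebraic Relation}

For $\epsilon\in(0,1/4]$, define the following polynomials in the state:
\[
s:=\epsilon^{-1}(1+N)^2\sigma,\qquad \zeta:=(1+N)^{M+2}\eta,
\]
\[
\Xi:=(1+N)(s^M-N^{M+1})+\epsilon N^Ms,\qquad S:=\Xi^2+\|\zeta\|^2.
\]
The variables $(\xi,s,\zeta)$ are global smooth coordinates, and the input can assign
$(\dot\xi_k,\dot s,\dot\zeta)$ arbitrarily. Since $M$ is odd, $s=N\theta$ is the only
real root of $s^M-N^{M+1}$. The last term of $\Xi$ moves this root only slightly, and
it prevents $\partial\Xi/\partial s$ from vanishing at $s=0$ when $\xi\neq0$. Put
\[
d:=M(M+1),\qquad \rho:=(\theta^{2d}+S)^{1/(2d)},\qquad \lambda:=\rho+\rho^{-1}.
\]
If $|s|\ge2\theta^{M+1}$, then both terms of $\Xi$ have the sign of $s$ and
$|\Xi|\ge|s|^M/2$. It follows that
\begin{equation}
\rho_1\le2\rho,\qquad\|\zeta\|\le\rho^d,\qquad\|x\|\le C(1+\rho)^d. \label{eq:rho}
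\end{equation}
In particular, $\rho$ is positive definite and radially unbounded.

Write $\Xi_s$ and $\Xi_N$ for the partial derivatives of $\Xi$ as a function of
$(s,N)$. The remaining inputs are determined by
\begin{equation}
\dot s=-\frac{\lambda\Xi}{\Xi_s}-\frac{\Xi_N}{\Xi_s}\nabla N^\top\dot\xi,
\qquad\dot\zeta=-\lambda\zeta. \label{eq:second}
\end{equation}
Each right side in \eqref{eq:first} and \eqref{eq:second} is set to zero where it is
undefined. Finally, let
\[
\mathcal N:=\{x\ne0:\ S\le\epsilon^2\theta^{2d}\}
\]
be the region in which the relation holds approximately.

\begin{lemma}[Closed-loop estimates]\label{lem:sheet}
The feedback defined by \eqref{eq:first} and \eqref{eq:second} is continuous and
semialgebraic, vanishes at the origin, and gives $\dot S=-2\lambda S$ for $x\ne0$. If
$\epsilon$ is small enough, then on $\mathcal N$
\begin{equation}
\|\bar e\|\le\epsilon_0/2,\qquad W\ge c\rho^w,\qquad\dot W\le-c\lambda W.
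\label{eq:sheet}
\end{equation}
\end{lemma}

\begin{proof}
For $\theta\le1$, \eqref{eq:first} gives $|\dot\xi_k|\le C\theta^{a/2-1}$. For
$\rho\le1$, we have $\|\lambda\zeta\|\le2\rho^{d-1}$. So these two assignments are
continuous. Next, $\Xi_s=M(1+N)s^{M-1}+\epsilon N^M$ is positive unless $\rho_1=0$.
For $\rho_1\le1$,
\[
\Xi_s\ge\epsilon\rho_1^{M^2},\qquad|\Xi|\le C\rho_1^{M^2+M},\qquad
|\Xi_N|\le C\rho_1^{M^2}.
\]
Together with \eqref{eq:rho}, this shows that on bounded sets
\begin{equation}
|\lambda\Xi/\Xi_s|\le C\epsilon^{-1}\rho_1^{M-1},\qquad
|\Xi_N/\Xi_s|\le C\epsilon^{-1}\qquad(0<\rho_1\le1). \label{eq:coeff}
\end{equation}
Since $\nabla N(0)=0$, both $\lambda\Xi/\Xi_s$ and $(\Xi_N/\Xi_s)\nabla N$ extend
continuously by zero to $\{\rho_1=0\}$. Thus the feedback is continuous and vanishes
at the origin. It is semialgebraic because all exponents are rational. By
\eqref{eq:second}, $\dot\Xi=-\lambda\Xi$; where $\rho_1=0$, both sides are zero. Hence
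$\dot S=-2\lambda S$.

Now let $x\in\mathcal N$. The constants in the rest of the proof do not depend on
$\epsilon$. We have $0<\theta\le\rho\le2\theta$, so $\omega/2\le\lambda\le2\omega$.
Write
\[
\Xi=(1+N)N^{M+1}\Upsilon,\qquad
\Upsilon:=\chi^M-1+\epsilon\psi\chi,\qquad
\psi:=\frac{\theta}{1+N}\in(0,1].
\]
Since $N^{M+1}=\theta^d$, we have $|\Upsilon|\le\epsilon$. As $\Upsilon$ increases
with $\chi$, this gives $0<\chi<2$, and then $|\chi-1|\le|\chi^M-1|\le3\epsilon$.
Moreover,
\begin{equation}
|\sigma|+\|\eta\|\le\frac{2\epsilon N\theta}{(1+N)^2}
+\frac{\epsilon N^{M+1}}{(1+N)^{M+2}}
\le3\epsilon\min\{\theta,\theta^{-1}\}^{M-1}. \label{eq:small}
\end{equation}
Since $M-1\ge a/2+k$, it follows that $\|\bar e\|\le C\epsilon$. We require
$C\epsilon\le\epsilon_0/2$.

The remaining argument uses only $\|\bar e\|\le\epsilon_0$. By \eqref{eq:Udot},
$|\dot\theta|\le\omega\theta$. Hence $|\dot\psi|\le C\omega$, and
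$\dot\Xi=-\lambda\Xi$ gives $|\dot\Upsilon|\le C\omega|\Upsilon|\le C\epsilon\omega$.
From
\[
(M\chi^{M-1}+\epsilon\psi)\dot\chi=\dot\Upsilon-\epsilon\dot\psi\chi,
\qquad\chi\ge1/4,
\]
we obtain $|\dot\chi|\le C\epsilon\omega$. For small $\epsilon$ the hypotheses of
\eqref{eq:Wdot} hold, and \eqref{eq:sheet} follows.
\end{proof}

\subsection{Closed-Loop Predefined-Time Stability}

\begin{theorem}[Polynomial design with two or more inputs]\label{thm:two}
Let $(A,B)$ be controllable with $2\le m=\rank B<n$. There is $\mu\in(0,1)$ such that
the following hold for all $\alpha,\beta,T_s>0$ and all positive $p,q,r$ with
$1-\mu<pr<1<qr\le1+\mu$.

\emph{(i) Linear plant:} For $\dot x=Ax+Bu$, a positive-definite, radially unbounded
polynomial $V$ obeys \eqref{eq:law} on $\R^n$ under a continuous feedback that
vanishes at the origin. The polynomial is a sum of squares, its degree depends only on
$(A,B)$, and $\rank\nabla^2V(0)=m-2$.

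\emph{(ii) Nonlinear plants:} There is one positive-definite polynomial $V$, depending
only on $(A,B)$ and with $\rank\nabla^2V(0)=m-2$, with the following property. For
every plant that satisfies Assumption~\ref{ass:plant}, $f(x)=Ax+O(\|x\|^2)$ and
$g(0)=B$, it obeys \eqref{eq:law} near the origin under a continuous feedback that
vanishes at the origin. The feedback depends on the plant, and the neighborhood on the
plant and the parameters.
\end{theorem}

\begin{proof}
Fix $\epsilon$ as in Lemma~\ref{lem:sheet}, and first consider the linear plant. A
continuous semialgebraic function on $\R^n$ has at most polynomial growth
\citep[Proposition~2.6.2]{BCR1998}. By \eqref{eq:rho}, $|\dot W|$ is therefore bounded
by a constant times a power of $1+\rho$. Also $|W|\le C\rho^w$ with $w\ge2d$, and
$\lambda\ge2$. Hence, for some integer $J\ge2$,
\[
2|W\dot W|+\lambda W^2\le C\lambda\bigl(\rho^{2d}+\rho^{2dJ}\bigr)\qquad(x\ne0).
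\]
Outside $\mathcal N$ we have $\rho^{2d}\le(1+\epsilon^{-2})S$. So there is $\kappa>0$
such that
\begin{equation}
2|W\dot W|+\lambda W^2\le\kappa\lambda(S+S^J)
\qquad\text{for }x\notin\mathcal N,\ x\ne0. \label{eq:dominate}
\end{equation}
Define
\begin{equation}
V:=W^2+\kappa(S+S^J). \label{eq:V}
\end{equation}
This polynomial is a sum of squares. Both $W$ and $\Xi$ vanish to at least second
order at the origin, so the quadratic part of $V$ is $\kappa\|\eta\|^2$, which has
rank $m-2$.

By Lemma~\ref{lem:sheet}, $\dot V\le2W\dot W-2\kappa\lambda(S+S^J)$. Using
\eqref{eq:sheet} on $\mathcal N$ and \eqref{eq:dominate} elsewhere gives
\begin{equation}
\dot V\le-c\lambda V\qquad(x\ne0). \label{eq:Vdot}
\end{equation}
On $\mathcal N$ we have $V\ge c\rho^{2w}$, and elsewhere $V\ge c\rho^{2d}$. Thus $V$
is positive definite and radially unbounded. By \eqref{eq:rho},
$V\le C(1+\rho)^{1/\mu}$ for some $\mu\in(0,1/(2w)]$. Treating $\rho\le1$ and
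$\rho\ge1$ separately, these bounds give $V^{-\mu}+V^\mu\le C\lambda$. Therefore
\begin{equation}
\dot V\le-c\bigl(V^{1-\mu}+V^{1+\mu}\bigr). \label{eq:twopower}
\end{equation}

To assign the deadline, pass to the canonical form of \citet{Brunovsky1970}, in which
the plant consists of $m$ independent chains of integrators. For $h>0$, let $D_h$
multiply the $i$th state of each chain by $h^{i-1}$. If $x(t)$ is a trajectory, then
so is $D_hx(ht)$, with rescaled inputs. Hence $V\circ D_h$ satisfies
\eqref{eq:twopower} with $c/h$ in place of $c$, under the correspondingly rescaled
feedback. For the stated exponents, $\Phi(v)\le C(v^{1-\mu}+v^{1+\mu})$ for all
$v\ge0$. A small $h$ proves (i).

For (ii), keep the polynomial \eqref{eq:V} and write
$v:=(\dot\xi_k,\dot s,\dot\zeta)$. Near the origin, $v$ is an invertible affine
function of $u$ with continuous coefficients, and $\|u\|\le C(\|x\|+\|v\|)$. Equation
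\eqref{eq:normal} still holds, but $e$ acquires an extra term. This term is affine in
$v$, with constant part $O(\|x\|^2)$ and slope $O(\|x\|)$.

Impose \eqref{eq:first} and \eqref{eq:second} again. The right side of the equation
for $\dot s$ now depends on $\dot s$, with slope $O(\|x\|)$. Near the origin the
equation therefore has a unique solution, which is continuous and vanishes at the
origin. As before, $\dot S=-2\lambda S$.

On $\mathcal N$ near the origin, Lemma~\ref{lem:U} and \eqref{eq:small} give
$\|x\|\le C\theta^{a/2}$. By \eqref{eq:coeff},
$|\dot s|\le C\theta^{M-1}+o(1)(\|x\|+\|v\|)$. With the bounds on $\dot\xi_k$ and
$\dot\zeta$, this gives $\|v\|\le C\theta^{a/2-1}$. The extra term in $e$ is thus
$O(\theta^{a-1})$, and it contributes $O(\theta^{a/2-k+1})=o(1)$ to $\bar e$. Hence
$\|\bar e\|\le\epsilon_0$ near the origin, and the bounds on $W$ and $\dot W$ in
\eqref{eq:sheet} remain valid.

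Near the origin $\dot W$ is bounded, so the left side of \eqref{eq:dominate} is
$O(\rho^w)=o(\lambda\rho^{2d})$. Thus \eqref{eq:dominate} also holds there, with the
same $\kappa$. Consequently \eqref{eq:Vdot} and \eqref{eq:twopower} hold near the
origin. Since $pr>1-\mu$, they imply \eqref{eq:law} on a smaller neighborhood.
\end{proof}

\begin{corollary}[Classification]\label{cor:class}
Let $n\ge2$, and let the plant satisfy Assumption~\ref{ass:plant} and
$f(x)=Ax+O(\|x\|^2)$ with $(A,g(0))$ controllable. The following are equivalent:
\emph{(a)} a smooth certificate exists; \emph{(b)} an admissible polynomial
certificate exists; \emph{(c)} $\rank g(0)\ge2$.
\end{corollary}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem~\ref{thm:single}. If
$2\le m<n$, then (b) follows from Theorem~\ref{thm:two}. If $m=n$, take $V=\|x\|^2$
and assign $\dot x=-x/\|x\|^{1/2}$.
\end{proof}

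By Lemma~\ref{lem:cost}, the polynomials in Theorem~\ref{thm:two} are value functions
of running costs with continuous coefficients, and a finite monomial critic represents
them exactly. Corollary~\ref{cor:class} also gives a remedy for the single-input
plants that it covers: appending one controller state $\dot\sigma=u'$ raises the rank
to two.

\section{Example}

The general construction has a very high degree. Much smaller certificates can exist.
Consider a double integrator together with an uncoupled integrator,
\begin{equation}
\dot x_1=x_2,\qquad\dot x_2=u_1,\qquad\dot x_3=u_2. \label{eq:example}
\end{equation}
By Theorem~\ref{thm:single}, the double integrator alone has no smooth certificate.
Define
\[
h:=x_2x_3^2+x_1^2x_3+x_1^3,\qquad
V:=h^2+x_1^4x_3^2+x_2^8+x_3^8,\qquad
G:=(\partial_2V,\partial_3V)^\top.
\]
For $x_1=1$, the leading form $h^2+x_1^4x_3^2$ is a positive polynomial in $(x_2,x_3)$
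with no critical point, which is impossible in one variable. It is adapted from the
classical polynomial with two minima and no other critical point; see
\citet{Durfee1993}.

\begin{proposition}[A certificate of degree eight]
For \eqref{eq:example}, the polynomial $V$ and the minimum-norm feedback
\[
u_c:=-\max\bigl\{0,\ x_2\partial_1V+V^{39/40}\bigr\}\,\frac{G}{\|G\|^2},
\qquad u_c:=0\ \text{ where }G=0,
\]
form an admissible certificate with exponent $39/40$.
\end{proposition}

\begin{proof}
The polynomial $V$ is positive definite, and
\[
\partial_1V=2h(2x_1x_3+3x_1^2)+4x_1^3x_3^2,\qquad
\partial_2V=2hx_3^2+8x_2^7,
\]
\[
\partial_3V=2h(2x_2x_3+x_1^2)+2x_1^4x_3+8x_3^7.
\]
Let $x\ne0$ be small. We have $|h|\le V^{1/2}$, $x_1^2|x_3|\le V^{1/2}$ and
$|x_2|,|x_3|\le V^{1/8}$. Multiplying $|x_1|^3\le2V^{1/2}+|x_2|x_3^2$ by $x_1^4$ gives
$|x_1|^7\le2V^{1/2}x_1^4+V^{9/8}$. Hence
\begin{equation}
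|x_1|\le CV^{9/56},\qquad|x_1x_3|\le V^{5/16},\qquad
|x_2\partial_1V|\le CV^{15/16}. \label{eq:exbounds}
\end{equation}
Where $\|G\|\ge V^{0.936}$, the feedback gives $\dot V\le-V^{39/40}$ and
$\|u_c\|\le CV^{0.0015}$. It suffices to show that $x_2\partial_1V\le-V^{39/40}$ on
the open set $\|G\|<V^{0.936}$. Then $u_c=0$ on that set, which proves both the decay
and the continuity of $u_c$.

On that set, $E:=x_2\partial_2V+x_3\partial_3V=o(V)$. Euler's identity gives
$x_1\partial_1V+E\ge6V$, and direct substitution gives
\[
E=6h^2-4hx_1^2x_3+2x_1^4x_3^2+8x_2^8+8x_3^8-6hx_1^3\ \ge\ V-6hx_1^3.
\]
Therefore $x_1\partial_1V\ge5V$ and $hx_1^3\ge V/7$. By the symmetry $x\mapsto-x$, we
may assume $x_1>0$. Then
\[
x_1\ge cV^{1/6},\qquad h\ge cV^{29/56},\qquad hx_1^2\ge cV^{47/56}.
\]
Both $\partial_3V$ and $x_3^7$ are $o(hx_1^2)$. The formula for $\partial_3V$ thus
gives
\[
1\le|x_3|\left(\frac{4|x_2|}{x_1^2}+\frac{2x_1^2}{h}\right)\le C|x_3|V^{-5/24}.
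\]
Hence $hx_3^2\ge cV^{157/168}$. Since $157/168<0.936$, we have
$\partial_2V=o(hx_3^2)$, and the formula for $\partial_2V$ gives
$x_2\le-cV^{157/1176}$. With \eqref{eq:exbounds},
\[
x_2\partial_1V=\frac{x_2}{x_1}\,x_1\partial_1V\le-cV^{1-4/147}.
\]
This proves the claim near the origin, because $4/147>1/40$.
\end{proof}

\section{Conclusion}

Predefined-time inverse-optimal design with bounded feedback and an exactly
representable smooth value function cannot be extended to any locally Lipschitz
single-input plant with two or more states. It can be extended to every controllable
linear plant with at least two independent inputs, and locally to nonlinear plants
with such a linearization and a quadratic remainder. In the underactuated case the
Hessian of a smooth value function has rank at most $m-2$. The quadratic lower bound
used in the closed-loop analysis of \citet{Vu2026} is therefore unavailable for such
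functions.

These results concern the existence of the value function, the feedback and the cost
for a given model. Convergence of a learning law for the resulting costs is not
addressed. The degree in Theorem~\ref{thm:two} is large and its range of exponents is
narrow. Neither is claimed to be optimal, and the least possible degree remains open
even for \eqref{eq:example}.

\appendix

\section{Proof of Lemma~\ref{lem:korobov}}\label{app:korobov}

\begin{proof}
Let $\phi(t):=e^{-A_0t}b_0$, so that $\phi_i(t)=(-t)^{n-i}/(n-i)!$. The matrices
\[
Y:=\int_0^\infty e^{-t}\phi\phi^\top dt,\qquad
Y_1:=\int_0^\infty te^{-t}\phi\phi^\top dt
\]
are positive definite. Integration by parts gives $A_0Y+YA_0^\top=b_0b_0^\top-Y$. With
$P:=Y^{-1}$, $K:=-\frac12b_0^\top P$ and $A_c:=A_0+b_0K$, this becomes
$A_c^\top P+PA_c=-P$.

Let $\Delta:=\operatorname{diag}(a+n-i)_{i=1}^n$. Since
$(Y_1)_{ij}=(2n-i-j+1)Y_{ij}$, we have $\Delta Y+Y\Delta=(2a-1)Y+Y_1\succ0$, and hence
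$P\Delta+\Delta P\succ0$. For $x\ne0$, put $\bar x:=\tau^{-\Delta}x$. As a function of
$\tau>0$, the quantity $\bar x^\top P\bar x$ has negative derivative and decreases
from $\infty$ to $0$. The equation $\bar x^\top P\bar x=1$ therefore defines a smooth
function $\tau(x)>0$ with the stated homogeneity. It extends continuously by
$\tau(0)=0$.

The feedback $v:=\tau^{a-1}K\bar x$ tends to zero at the origin because $a>1$. It gives
$\tau\dot{\bar x}=A_c\bar x-\dot\tau\Delta\bar x$. Differentiating
$\bar x^\top P\bar x=1$ yields
\[
\dot\tau=-\frac1{\bar x^\top(P\Delta+\Delta P)\bar x}\le-c. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmadi et~al.(2011)]{AKP2011}
Ahmadi, A.A., Krstic, M., Parrilo, P.A., 2011. A globally asymptotically stable
polynomial vector field with no polynomial Lyapunov function. In: Proc. 50th IEEE
Conference on Decision and Control.

\bibitem[Andrieu et~al.(2008)]{APA2008}
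Andrieu, V., Praly, L., Astolfi, A., 2008. Homogeneous approximation, recursive
observer design, and output feedback. SIAM J. Control Optim. 47, 1814--1850.

\bibitem[Bhat and Bernstein(2000)]{BB2000}
Bhat, S.P., Bernstein, D.S., 2000. Finite-time stability of continuous autonomous
systems. SIAM J. Control Optim. 38, 751--766.

\bibitem[Bhat and Bernstein(2005)]{BB2005}
Bhat, S.P., Bernstein, D.S., 2005. Geometric homogeneity with applications to
finite-time stability. Math. Control Signals Systems 17, 101--127.

\bibitem[Bochnak et~al.(1998)]{BCR1998}
Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

\bibitem[Brunovsk\'y(1970)]{Brunovsky1970}
Brunovsk\'y, P., 1970. A classification of linear controllable systems. Kybernetika 6,
173--188.

\bibitem[Durfee et~al.(1993)]{Durfee1993}
Durfee, A., Kronenfeld, N., Munson, H., Roy, J., Westby, I., 1993. Counting critical
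points of real polynomials in two variables. Amer. Math. Monthly 100, 255--271.

\bibitem[Freeman and Kokotovi\'c(1996)]{FK1996}
Freeman, R.A., Kokotovi\'c, P.V., 1996. Inverse optimality in robust stabilization.
SIAM J. Control Optim. 34, 1365--1391.

\bibitem[Haddad and Chellaboina(2008)]{HC2008}
Haddad, W.M., Chellaboina, V., 2008. Nonlinear Dynamical Systems and Control: A
Lyapunov-Based Approach. Princeton University Press.

\bibitem[Heymann(1968)]{Heymann1968}
Heymann, M., 1968. Comments on ``On pole assignment in multi-input controllable linear
systems''. IEEE Trans. Automat. Control 13, 748--749.

\bibitem[Korobov(1979)]{Korobov1979}
Korobov, V.I., 1979. A general approach to the solution of the bounded control
synthesis problem in a controllability problem. Mat. Sb. 109(151), 582--606.

\bibitem[Papachristodoulou and Prajna(2005)]{PP2005}
Papachristodoulou, A., Prajna, S., 2005. Analysis of non-polynomial systems using the
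sum of squares decomposition. In: Positive Polynomials in Control. Springer, 23--43.

\bibitem[Peet(2009)]{Peet2009}
Peet, M.M., 2009. Exponentially stable nonlinear systems have polynomial Lyapunov
functions on bounded regions. IEEE Trans. Automat. Control 54, 979--987.

\bibitem[Polyakov(2012)]{Polyakov2012}
Polyakov, A., 2012. Nonlinear feedback design for fixed-time stabilization of linear
control systems. IEEE Trans. Automat. Control 57, 2106--2110.

\bibitem[Polyakov et~al.(2015)]{PEP2015}
Polyakov, A., Efimov, D., Perruquetti, W., 2015. Finite-time and fixed-time
stabilization: Implicit Lyapunov function approach. Automatica 51, 332--340.

\bibitem[Rosier(1992)]{Rosier1992}
Rosier, L., 1992. Homogeneous Lyapunov function for homogeneous continuous vector
field. Systems Control Lett. 19, 467--473.

\bibitem[Sanchez and Moreno(2019)]{SM2019}
Sanchez, T., Moreno, J.A., 2019. Design of Lyapunov functions for a class of
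homogeneous systems: Generalized forms approach. Int. J. Robust Nonlinear Control 29,
661--681.

\bibitem[Vu(2026)]{Vu2026}
Vu, T.D., 2026. Predefined-time integral reinforcement learning for unknown nonlinear
systems via inverse-optimal design. arXiv:2610.12103.

\bibitem[Vu and Doan(2026)]{VuDoan2026}
Vu, T.D., Doan, M., 2026. Predefined-time resilient integral reinforcement learning
for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A
fully data-driven approach. arXiv:2609.11815.

\bibitem[Weng et~al.(2026)]{Weng2026}
Weng, W., Chitour, Y., Mason, P., 2026. Finite-time stabilization of linear systems
via optimal control. arXiv:2607.22191.

\end{thebibliography}

\end{document}
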